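# How Broad and How Deep? Optimal One-Round Allocation in Analytic Evaluation with Many Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

In hiring and admissions, the work of reading applications is divided among evaluators. **Holistic** allocation gives an evaluator whole files, so she can stop early on clear cases. **Segmented** allocation gives her one attribute of many applicants, so she is better calibrated. Wang et al. (2022) identified this tradeoff and asked for the optimal allocation. We find it, up to constant factors, in the following setting. A fixed fraction of the applicants is selected by mean percentile. The numbers of applicants and attributes are large, and the distribution of quality is unknown but has no clumps and no gap at the cutoff. Evaluators work in one round without communicating, and each distorts each attribute by an arbitrary increasing function.

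With $w$ readings per evaluator and a budget of $c$ readings per applicant, the minimax fraction of misplaced applicants is of order $c^{-1/2}$ for segmented allocation, $c^{-1}+w^{-1/3}$ for holistic allocation, and
$$\frac1c+\frac{\sqrt{\log w}}{c^{1/2}\,w^{1/4}}$$
over all allocations. When $c\ge\sqrt w/\log w$, attaining this optimum requires evaluators who may both open $\Omega(w/\log^2w)$ files and read $\Omega(w/\log^2w)$ attributes of a single file.

## 1 Introduction

An organization that selects people from a large pool has to decide who reads what. No evaluator can see more than a small part of the evidence, and the way the evidence is divided affects who is selected.

Wang et al. (2022) study this decision in ***analytic*** evaluation, where applicants are judged on separate attributes. They picture the task as a matrix of applicants by attributes, cut into one rectangle per evaluator. The rectangles form a spectrum, from whole rows (***holistic***) to pieces of single columns (***segmented***). Their experiment shows that seeing more applicants improves **calibration**. Their simulations show that holding a whole file improves **efficiency**, because unpromising files can be abandoned. They leave open the problem of finding the best point on the spectrum.

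We ask a broader question: *among all ways of dividing the reading, which one selects most accurately, and how much efficiency must be given up for calibration?*

We answer it for one-round selection of a fixed fraction of the applicants by mean percentile. We assume many applicants and attributes, a regular distribution of quality, and evaluators whose scales are arbitrary increasing functions (Section 3). Each evaluator makes at most $w$ readings, and the budget is $c$ readings per applicant. Every entry below is tight up to constant factors.

| Allocation | Minimax error | Budget needed for small error $\varepsilon$ |
|---|---|---|
| Segmented | $c^{-1/2}$ | $\varepsilon^{-2}$ |
| Holistic | $c^{-1}+w^{-1/3}$ | $\varepsilon^{-1}$, feasible only if $w\gtrsim\varepsilon^{-3}$ |
| Unrestricted | $c^{-1}+c^{-1/2}w^{-1/4}\sqrt{\log w}$ | $\varepsilon^{-1}+\varepsilon^{-2}(\log w)/\sqrt w$ |

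Holistic allocation is therefore of optimal order exactly when $c=O(w^{1/3})$. Segmented allocation overtakes it around $c=w^{2/3}$. At that point both have error of order $w^{-1/3}$, while the optimum is of order $w^{-7/12}\sqrt{\log w}$. In our optimal scheme, each evaluator glances at many files and studies a few at length. We prove that for large budgets this combination is unavoidable.

Several lines of work are close to ours. The theorem of Wang et al. (2022) concerns discrimination by two evaluators, which we do not study; their findings on calibration and efficiency are empirical. Our model of miscalibration follows Wang and Shah (2019). Ordinal peer grading aggregates rankings of bundles fixed in advance (Caragiannis, Krimpas, and Voudouris 2016), while Goldberger and Rudi (2026) let a central planner choose evaluations sequentially.

The closest mathematical setting is collaborative exploration in bandits (Hillel et al. 2013; Tao, Zhang, and Zhou 2019). In particular, Karpov, Zhang, and Zhou (2020) show that the difficulty of locating the cutoff forces extra rounds of communication in top-$m$ identification. Those results concern exact identification and are tight up to logarithmic factors. Here there is one round, each agent sees a vanishing fraction of the pool, and we determine the fraction of mistakes up to constants. We credit further techniques in Section 2.

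## 2 Theoretical Background

We describe the two difficulties and state three hypotheses, which Section 4 makes precise and proves.

### 2.1 Calibration

**Unknown scales.** Scores from different evaluators need not be comparable. However, comparing two applicants on one attribute gives the same result on every increasing scale. Comparison with a random opponent thus yields an unbiased sample of a percentile. This is the Borda reduction used in active ranking (Jamieson et al. 2015; Heckel et al. 2019).

**Unknown cutoff.** An evaluator who wants to skip clear cases must also know where the bar lies in this particular pool. She has to estimate a quantile of qualities that are themselves seen only through samples.

The same problem arises in nested simulation. Broadie, Du, and Moallemi (2011) sample adaptively, and Giles and Haji-Ali (2019) combine adaptivity with multilevel Monte Carlo to estimate a tail probability to accuracy $\varepsilon$ at cost $O(\varepsilon^{-2}\log^2(1/\varepsilon))$. Crépey et al. (2024) obtain $O(\varepsilon^{-2}\log^{5/2}(1/\varepsilon))$ for a quantile. Our calibration step adapts these ideas, using the random levels of Rhee and Glynn (2015) and the recursion of Robbins and Monro (1951). Y. Wang et al. (2022) report the larger complexity of roughly $\varepsilon^{-5/2}$ for a Gaussian version of the problem. We do not use that result, and we prove the bound we need in full.

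**Hypothesis 1 (Studied in Section 4.1).** *An evaluator can locate the cutoff well enough by herself to save a factor of nearly $\sqrt w$ in reading, and no allocation saves more.*

### 2.2 Efficiency

**Focusing on borderline applicants.** To reach error $\varepsilon$, the $\varepsilon$-fraction of applicants nearest the cutoff need about $\varepsilon^{-2}$ readings each, and most others need far fewer. A segmented evaluator sees too little of each applicant to tell who is borderline. A holistic evaluator who spends more on each file sees fewer files, and so knows less about the pool.

**Hypothesis 2 (Studied in Section 4.2).** *Segmented allocation gains at most a constant factor from a larger workload, and holistic allocation has an error floor that no budget removes.*

**Combining breadth and depth.** Recognizing a borderline case takes knowledge of both the applicant and the pool. Without communication, one person must hold both.

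**Hypothesis 3 (Studied in Section 4.3).** *For large budgets, a mixture of broad evaluators and deep evaluators cannot replace evaluators who are both.*

## 3 Modeling Framework

**Notation.** A *pool* is a real matrix $X=(x_{ij})$ with $n$ applicants and $d$ attributes. The percentile of a cell and the *quality* of an applicant are
$$u_{ij}=\frac{\#\{i':x_{i'j}<x_{ij}\}+\frac12\#\{i':x_{i'j}=x_{ij}\}}{n},\qquad p_i=\frac1d\sum_{j=1}^d u_{ij}.$$
We average percentiles because raw values cannot be recovered from arbitrary scales. Fix $\alpha\in(0,1)$. The target $S^*$ consists of the $K=\lfloor\alpha n\rfloor$ applicants of highest quality, with ties broken by index.

**Pools.** Let $G_X$ be the empirical c.d.f. of $p_1,\dots,p_n$. The pool is *regular*, with parameters $\Lambda$ and $\eta$, if there are a $\Lambda$-Lipschitz c.d.f. $G$ and a *cutoff* $p^*\in[0,1]$ such that $G(p^*)=1-\alpha$ and
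$$\|G_X-G\|_\infty\le\eta,\qquad |G(q)-G(p^*)|\ge|q-p^*|/\Lambda\quad\text{for all }q\in[0,1].$$
Neither $G$ nor $p^*$ is known. We assume nothing else about the matrix.

For example, in the Gaussian copula model of Wang et al. (2022) with correlation $\sigma\in(0,1)$, quality converges to $\Phi(\theta\sqrt{\sigma/(2-\sigma)})$ as $n,d\to\infty$. Here $\theta$ is the applicant's standard normal factor and $\Phi$ is its c.d.f. Such pools are regular with probability tending to one, for a $\Lambda$ depending on $\sigma$ and $\alpha$.

**Evaluators.** There are $\lfloor cn/w\rfloor$ evaluators. When evaluator $e$ *reads* cell $(i,j)$, she sees $f_{ej}(x_{ij})$, where $f_{ej}$ is an unknown strictly increasing function. She makes at most $w$ readings. She chooses each one using her own earlier readings and a random seed, which may be shared. A cell may be read more than once, and each reading counts. An aggregator then receives all readings and returns a set $\hat S$ of $K$ applicants.

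A *scheme* specifies all of these rules. It is *segmented* if each evaluator reads only one attribute. It is *holistic* if the applicants are partitioned among the evaluators in advance and each evaluator reads only her own applicants.

**Metric.** The error of a scheme is the supremum of $\mathbb E|\hat S\triangle S^*|/n$ over regular pools and functions $f_{ej}$. We write $e_{\rm opt}$, $e_{\rm seg}$ and $e_{\rm hol}$ for its infimum over all, segmented and holistic schemes.

**Standing assumptions.** Throughout, $c\ge1$, $w\ge2$ is an integer, $0<\eta\le1/c$, and $\Lambda\ge\Lambda_0(\alpha)$ for a constant $\Lambda_0\ge1$ given in Appendix A.2. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $\alpha$ and $\Lambda$. "For large $n$ and $d$" means that both exceed a threshold depending on $\alpha,\Lambda,c,w,\eta$. We put
$$g=\sqrt w/\log w\ \ge 1.$$

## 4 Methods and Results

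### 4.1 The Optimal Allocation

**Comparisons.** To *compare* applicant $i$, an evaluator draws an attribute and an opponent uniformly and reads the two cells. She records $1$ if $i$ is higher, $0$ if $i$ is lower, and a fair coin if they tie. For a fixed pool, repeated comparisons are i.i.d. Bernoulli$(p_i)$, whatever her scales are.

**Tests.** Given a bar $q$ and a level $m\ge0$, the procedure $\mathrm{Test}(i,q,m)$ runs through stages $\ell=m,m-1,\dots,0$ with
$$t_\ell=16^m8^{-\ell},\qquad h_\ell=4^{\ell-m},\qquad\text{so that }t_\ell h_\ell^2=2^\ell.\tag{1}$$
Stage $\ell$ makes $t_\ell$ new comparisons of $i$ and computes their mean $\hat p_\ell$. If $\ell=0$ or $|\hat p_\ell-q|>h_\ell$, the test stops and outputs $\mathbf 1\{\hat p_\ell\le q\}$. A test uses at most $3\cdot16^m$ readings.

**Allocation.** Let $C_0$ be a constant, fixed in Lemma 3. Let $J\ge1$ be the largest integer for which $\rho=4^J$ satisfies $C_0J^2\rho^2\le w$ and $4C_0\rho\le c$. If there is none, we use the segmented scheme of Appendix B.1. Otherwise set
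$$b=\lfloor w/(C_0\rho)\rfloor,\qquad L=\lfloor c/(4C_0\rho)\rfloor,\qquad T=J\rho^2.$$
Draw $L$ independent random orderings of the applicants, and cut each into $\lceil n/b\rceil$ batches of size at most $b$. Each batch has its own evaluator. She carries out the following steps with independent randomness, and quits if her workload runs out.

1. *Skim.* For each member of the batch, perform the first stage of a level-$J$ test. These comparisons do not depend on the bar.
2. *Find the bar.* Start from $q_1=1/2$. For $t=1,\dots,T$, draw an applicant $i$ uniformly from the whole pool, and a level $m\in\{0,\dots,J\}$ with probability $\pi_m\propto4^{-m}$. Let $D_m$ and $D_{m-1}$ be the outputs of $\mathrm{Test}(i,q_t,m)$ and $\mathrm{Test}(i,q_t,m-1)$, with $D_{-1}=0$. Put
$$Z_t=\frac{D_m-D_{m-1}}{\pi_m},\qquad q_{t+1}=\mathrm{clip}_{[0,1]}\Big(q_t-\frac{2\Lambda}{t+1}\,(Z_t-1+\alpha)\Big).$$
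3. *Screen.* For each member $i$ of the batch in turn, finish $\mathrm{Test}(i,q_{T+1},J)$.

**Aggregation.** Each applicant $i$ belongs to $L$ batches. Let $\ell(i)$ be the smallest stage that at least $L/2$ of these evaluators completed for $i$ in steps 1 and 3. Let $\tilde p_i$ be the mean of their comparisons of $i$ at that stage. Select the $K$ applicants with the largest $\tilde p_i$.

**Theorem 1.** *Under the standing assumptions, let $r(c,w)=1/c+1/\sqrt{cg}$.*

*(a) For every $d\ge1$ and $n\ge2w$, the scheme above has error $\lesssim r(c,w)$.*

*(b) For large $n$ and $d$, every scheme has error $\gtrsim r(c,w)$, even if every $f_{ej}$ is known to be the identity.*

*Hence $e_{\rm opt}\asymp r(c,w)$ for large $n$ and $d$.*

The proof is in Appendix A. Comparing the two parts shows that, in this setting, arbitrary miscalibration of scales costs only a constant factor under the right allocation.

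The main step in part (b) is a limit on attention. We construct pools whose cutoff varies over a range of order $1/g$, although each reading reveals very little about where it lies. We then show that any given reading falls on an applicant within $\varepsilon$ of the cutoff with probability $O(g\varepsilon)$. This holds however small $\varepsilon$ is, which matters because the evaluators together resolve far finer differences than any one of them can.

### 4.2 The Two Ends of the Spectrum

**Theorem 2.** *Under the standing assumptions, the following hold for large $n$ and $d$.*

*(a) $e_{\rm seg}\asymp c^{-1/2}$. The lower bound also holds for every scheme that fixes in advance which cells are read.*

*(b) $e_{\rm hol}\asymp c^{-1}+w^{-1/3}$.*

The proof is in Appendix B. Part (a) covers all allocations into fully read rectangles of area $w$, so none of them improves on the order of segmented allocation.

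The floor in part (b) quantifies the tradeoff of Wang et al. (2022). A holistic evaluator with $k$ files incurs error of order $k^{-1/2}$ from calibration and $k/w$ from limited reading. The two balance at $k=w^{2/3}$.

### 4.3 The Shape of an Optimal Allocation

Call a scheme *$k$-narrow* if each evaluator is subject to one of two limits, chosen for her in advance. Either she reads cells of at most $k$ applicants, or she reads at most $k$ distinct attributes of each applicant.

**Theorem 3.** *Under the standing assumptions, let $1\le k\le w$. For large $n$ and $d$, every $k$-narrow scheme has error $\gtrsim c^{-1/2}k^{-1/4}$. In particular, if $c\ge g$ and a $k$-narrow scheme has error at most $C\,e_{\rm opt}$, then $k\gtrsim w/(C^4\log^2w)$.*

The proof is in Appendix C. No evaluator can exceed $w$ in either direction. For $c\ge g$, the optimum therefore needs evaluators who may approach both extremes at once.

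## 5 Discussion

For one-round selection from large regular pools with many attributes, we have determined the best achievable error and the error at both ends of the spectrum. The tradeoff between calibration and efficiency is severe when each file has a single reader. It is much milder when evaluators may sample the whole pool to set their bar, and files are shared among several such evaluators.

Our results concern rates. The constants are not optimized, and the evaluators follow their instructions exactly. Several questions remain open.

- The lower bounds need many attributes. When $d$ is small, reading everything becomes affordable, and Theorem 1(a) need not be tight.
- We select a fixed fraction of the pool. The top-1 metric of Wang et al. (2022) needs a separate analysis.
- We do not model discrimination, noise in perception, or the cost of switching between files. A switching cost would weigh against our scheme, which opens many files.
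- A second round would let the aggregator announce an estimate of the cutoff. We have not determined the optimal error with several rounds.

# Appendices

We use two standard bounds. By Hoeffding's inequality, a mean of $t$ i.i.d. Bernoulli variables deviates from its expectation by at least $x$ in a given direction with probability at most $e^{-2tx^2}$. By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, the empirical c.d.f. of $k$ i.i.d. samples has expected uniform error $O(k^{-1/2})$.

## A Proof of Theorem 1

We first record two consequences of regularity. An interval $I$ contains at most a fraction $\Lambda|I|+2\eta$ of the qualities. Integrating this over level sets gives, for all $q$ and $t>0$,
$$\frac1n\sum_i e^{-t(p_i-q)^2}\lesssim t^{-1/2}+\eta.\tag{2}$$

Next, $1/n\le2\eta$, because $G$ is continuous and $G_X$ has jumps of size at least $1/n$. Let $U=\{i:p_i>p^*\}$. The sets $U$ and $S^*$ are nested, so $|U\triangle S^*|=\big||U|-K\big|\le3\eta n$. Suppose that $\hat S$ is the top $K$ according to estimates $\tilde p_i$, and let $\tilde U=\{i:\tilde p_i>p^*\}$. Then $\hat S$ and $\tilde U$ are nested too, so $|\hat S\triangle\tilde U|\le|\tilde U\triangle U|+3\eta n$. Hence
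$$|\hat S\triangle S^*|\le2|\tilde U\triangle U|+6\eta n.\tag{3}$$

### A.1 Proof of Theorem 1(a)

If no $J\ge1$ exists, then $\min(c,w)\lesssim1$. In that case $r(c,w)\asymp c^{-1/2}$ and Appendix B.1 applies.

Otherwise, the maximality of $J$ gives $\rho\gtrsim\min(c,g)$. Also $L\asymp c/\rho$ and $\eta\le1/\rho$. Since $b\ge w/(2C_0\rho)$, the scheme uses $L\lceil n/b\rceil\le2Ln/b\le cn/w$ evaluators, as required.

**Lemma 1.** *Let $m\le J$, fix $q$, and let $i$ be uniform. Then $\mathrm{Test}(i,q,m)$ uses $\lesssim4^m$ readings in expectation, and its output differs from $\mathbf 1\{p_i\le q\}$ with probability $\lesssim4^{-m}$.*

*Proof.* Put $\Delta=|p_i-q|$. If $\Delta>2h_\ell$, the test continues past stage $\ell$ with probability at most $e^{-t_\ell\Delta^2/2}$. By (1) and (2), it therefore reaches stage $\ell-1$ with probability $\lesssim h_\ell+t_\ell^{-1/2}+\eta\lesssim h_\ell$. The expected cost is
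$$\lesssim t_m+\sum_{\ell=1}^m h_\ell t_{\ell-1}=2^m+8\cdot4^m\sum_{\ell=1}^m2^{-\ell}\lesssim4^m.$$

A wrong output at stage $\ell\ge1$ requires a deviation of at least $h_\ell+\Delta$. At stage $0$ it requires a deviation of at least $\Delta$. In both cases the probability is $\lesssim e^{-2^\ell}e^{-2t_\ell\Delta^2}$. By (2), the total is $\lesssim\sum_\ell e^{-2^\ell}(8^{\ell/2}4^{-m}+\eta)\lesssim4^{-m}$. ∎

In the next two lemmas we imagine that the evaluator never quits. The actual evaluator follows this run until her workload is spent.

**Lemma 2.** $\mathbb E(q_{T+1}-p^*)^2\lesssim\rho^{-2}$.

*Proof.* Condition on the past before step $t$, and note that $\pi_m\asymp4^{-m}$. The mean of $Z_t$ telescopes to the mean output of a level-$J$ test. By Lemma 1 and regularity, this is $G(q_t)+\delta_t$ with $|\delta_t|\lesssim1/\rho$. Lemma 1 also bounds the second moment of $Z_t$ by $\sum_m\mathbb P(D_m\ne D_{m-1})/\pi_m\lesssim J$.

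Let $a_t=\mathbb E(q_t-p^*)^2$. Clipping does not increase the distance to $p^*$. Moreover,
$$(q_t-p^*)(G(q_t)-1+\alpha)\ge\frac{(q_t-p^*)^2}{\Lambda},\qquad 2|(q_t-p^*)\delta_t|\le\frac{(q_t-p^*)^2}{\Lambda}+\Lambda\delta_t^2.$$
Expanding the square in the update gives, for a constant $C$,
$$a_{t+1}\le\frac{t-1}{t+1}\,a_t+\frac{C}{(t+1)\rho^2}+\frac{CJ}{(t+1)^2}.$$
Multiply by $t(t+1)$ and sum over $t\le T$. This yields $a_{T+1}\le C\rho^{-2}+CJ/T=2C\rho^{-2}$. ∎

**Lemma 3.** *For a suitable constant $C_0$, the following holds for every applicant $i$ and each of the $L$ orderings. The evaluator whose batch contains $i$ needs more than $w$ readings with probability at most $\rho^{-2}$. She always completes step 1 within her workload.*

*Proof.* Condition on the position of $i$ in the ordering. The bar is independent of the batch and of step 1. We may therefore reveal the $T$ iterations of step 2 first, and then the other batch members with their complete tests, one at a time. Each of these pieces costs at most $6\rho^2$ readings.

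By Lemma 1, an iteration of step 2 has conditional expected cost $\lesssim\sum_m\pi_m4^m\lesssim J$. Each new batch member is uniform over at least $n-b\ge n/2$ applicants, so its test has conditional expected cost $\lesssim\rho$. These bounds sum to at most $C(TJ+b\rho)\le\mu:=2Cw/C_0$, where $C$ does not depend on $C_0$.

Let $W$ be the total cost of these pieces. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E\,e^{W/(6\rho^2)}\le e^{2\mu/(6\rho^2)}$. Hence
$$\mathbb P(W>2\mu+18J\rho^2)\le e^{-3J}\le\rho^{-2}.$$
The test of $i$ adds at most $3\rho^2$ readings. Taking $C_0=4C+21$ gives $2\mu+21J\rho^2\le w$. Finally, step 1 costs at most $2^{J+1}b\le w$. ∎

**Error of the pooled estimates.** Use (1) with $m=J$. Fix $i$ and put $\Delta=|p_i-p^*|$. Let $E_\ell$ be the event that $\ell(i)=\ell$ and $i\in\tilde U\triangle U$. We bound its probability in two ways.

First, whether an evaluator completes stage $\ell$ for $i$ is determined before she makes those comparisons. It is also unaffected by the other evaluators' comparisons. Given the set of evaluators who complete the stage, its comparisons are therefore i.i.d. Bernoulli$(p_i)$. On $E_\ell$ there are at least $Lt_\ell/2$ of them, so
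$$\mathbb P(E_\ell)\le e^{-Lt_\ell\Delta^2}.\tag{4}$$

Second, suppose that $\ell\ge1$ and $\Delta\le h_\ell/3$. An evaluator completes stage $\ell-1$ for $i$ unless one of the following occurs:

- her workload runs out;
- $|q_{T+1}-p^*|>h_\ell/3$;
- $|\hat p_{\ell'}-p_i|>h_{\ell'}/3$ for some $\ell'\ge\ell$.

By Lemma 3, Lemma 2 and Hoeffding's inequality, their total probability is
$$\lesssim\rho^{-2}+(\rho h_\ell)^{-2}+\sum_{\ell'\ge\ell}e^{-2^{\ell'+1}/9}\lesssim16^{-\ell}.$$
On $E_\ell$, more than half of the $L$ evaluators fail to complete stage $\ell-1$. Markov's inequality gives $\mathbb P(E_\ell)\lesssim16^{-\ell}$. Taking the geometric mean with (4),
$$\mathbb P(E_\ell)\lesssim4^{-\ell}e^{-Lt_\ell\Delta^2/2}.\tag{5}$$

If $\ell=0$, then (5) follows directly from (4). It also follows from (4) if $\Delta>h_\ell/3$, since then $e^{-Lt_\ell\Delta^2/2}\le e^{-2^\ell/18}\lesssim4^{-\ell}$. So (5) holds for all $i$ and $\ell$. By (2) and (3), the error is
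$$\lesssim\eta+\sum_{\ell=0}^J4^{-\ell}\Big(\frac{8^{\ell/2}}{\rho\sqrt L}+\eta\Big)\lesssim\frac1{\sqrt{c\rho}}+\frac1c\lesssim r(c,w).\qquad∎$$

### A.2 Proof of Theorem 1(b)

**Random pools.** Let $\varphi$ be the standard normal density. Let $\psi$ be bounded and continuous with $\int\psi\varphi=0$, and let $v_0>0$ satisfy $v_0\|\psi\|_\infty\le1/2$. For $v\in[0,v_0]$, define the law $\mathbb P_v$ by
$$x_{ij}=\theta_i+\xi_{ij},\qquad\theta_i\sim\nu_v:=(1+v\psi)\varphi,\qquad\xi_{ij}\sim\mathcal N(0,1),$$
with all these variables independent. Let $\tau_v$ be the $(1-\alpha)$-quantile of $\nu_v$. Since $\varphi/2\le\nu_v\le3\varphi/2$, the quantity $|\tau_v|$ is bounded in terms of $\alpha$. Thus $\nu_v\ge\kappa$ on $[\tau_v-1,\tau_v+1]$ for some $\kappa=\kappa(\alpha)\in(0,1)$.

We check that these pools are regular. Let $Q_v(\theta)=\int\Phi((\theta-\theta')/\sqrt2)\,\nu_v(\theta')\,d\theta'$. Up to $O(1/n)$, the quality $p_i$ is the average of the indicators $\mathbf 1\{x_{i'j}<x_{ij}\}$ over $i'\neq i$ and $j$. Given $\theta_i$, these have mean $Q_v(\theta_i)$, and two of them are independent unless they share $i'$ or $j$. Hence
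$$\mathbb E_v|p_i-Q_v(\theta_i)|\lesssim n^{-1/2}+d^{-1/2}.\tag{6}$$

The derivative $Q_v'$ lies between $1/2$ and $3/2$ times the $\mathcal N(0,3)$ density. So the density of $Q_v(\theta_i)$ at the point $Q_v(\theta)$ is within a factor $3$ of $\sqrt3e^{-\theta^2/3}$. It is bounded above everywhere, and bounded below on a neighborhood of $Q_v(\tau_v)$ whose size depends only on $\alpha$. Its c.d.f. therefore meets the conditions on $G$ for all $\Lambda$ above some $\Lambda_0(\alpha)$.

By (6), Markov's inequality and DKW, as $n,d\to\infty$ the pool is regular with probability $1-o(1)$, and $\mathbb E_v|S^*\triangle\{i:\theta_i>\tau_v\}|=o(n)$. Both statements are uniform in $\psi$ and $v$. For any prior on $v$, the error of any scheme is thus at least $\bar e-o(1)$, where $\bar e$ is the average over $i$ and $v$ of
$$e_i=\mathbb P_v\big(\mathbf 1\{i\in\hat S\}\ne\mathbf 1\{\theta_i>\tau_v\}\big).$$
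It suffices to bound $\bar e$ from below, and in doing so we may fix the random seed.

**From attention to error.** Let $N_i$ be the total number of readings of applicant $i$. Say that a scheme has *focus at most $A$*, where $A\ge1$, if the following holds for every evaluator, every $t\le w$ and every $\varepsilon\in(0,1]$. Averaged over $v$, the probability that she makes a $t$-th reading and that its applicant satisfies $|\theta_i-\tau_v|\le\varepsilon$ is at most $A\varepsilon$.

**Lemma 4.** *For all $v$, $i$ and $\varepsilon\in(0,1]$,*
$$2e_i\ge\kappa\varepsilon-\varepsilon^2\,\mathbb E_v\big[N_i\mathbf 1\{|\theta_i-\tau_v|\le\varepsilon\}\big].\tag{7}$$
*Consequently $\bar e\gtrsim1/c$. If the focus is at most $A$, then also $\bar e\gtrsim(Ac)^{-1/2}$.*

*Proof.* We use the usual change of measure for bandits (Kaufmann, Cappé, and Garivier 2016). Run the evaluators one after another, and compare the laws of all readings given $\theta_i=\tau_v+x$ and given $\theta_i=\tau_v-x$. Only the first reading of each cell in row $i$ contributes to the Kullback–Leibler divergence, and it contributes $2x^2$.

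Put $y^2=x^2\,\mathbb E_v[N_i\mid\theta_i=\tau_v+x]$ with $y\ge0$. The divergence is at most $2y^2$. By Pinsker's inequality, the two conditional error probabilities sum to at least $1-y\ge(1-y^2)/2$. Integrating over $x\in(0,\varepsilon]$ and using $\nu_v\ge\kappa$ gives (7).

Now average (7) over $i$ and $v$. The expectation in it averages to at most $c$, and $\varepsilon=\kappa/(2c)$ gives the first bound. With focus at most $A$, it averages to at most $A\varepsilon c$, and $\varepsilon^2=\kappa/(2Ac)$ gives the second. ∎

**From information to attention.** Let all $f_{ej}$ be the identity. Fix an evaluator, and let $\mathcal H$ be her history before her $t$-th reading. Under $\mathbb P_0$ and given $\mathcal H$, the $\theta_i$ are independent Gaussians. An applicant of whom she has read $a$ distinct cells has variance $1/(1+a)$.

Put $\mu_i=\mathbb E_0[\psi(\theta_i)\mid\mathcal H]$. The likelihood ratio of $\mathcal H$ under $\mathbb P_v$ relative to $\mathbb P_0$ is
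$$\mathcal L_v=\prod_i(1+v\mu_i).$$
The conditional density of $\theta_i$ under $\mathbb P_v$ is $(1+v\psi)/(1+v\mu_i)\le3$ times its conditional density under $\mathbb P_0$. Let $I(v)=\mathbb E_v(\partial_v\log\mathcal L_v)^2$ be the Fisher information.

**Lemma 5.** *Let $v$ be uniform on $[0,v_0]$. Suppose that $d\tau_v/dv\ge\beta>0$ and $I(v)\le4/v_0^2$ on this interval. Then the $t$-th reading concerns an applicant with $|\theta_i-\tau_v|\le\varepsilon$ with probability at most $18\varepsilon/(\beta v_0)$.*

*Proof.* The applicant $i$ to be read is a function of $\mathcal H$. For each value of $\theta_i$, the set of $v$ with $|\theta_i-\tau_v|\le\varepsilon$ has length at most $2\varepsilon/\beta$. The probability is therefore at most
$$\frac3{v_0}\int_0^{v_0}\mathbb E_0\big[\mathcal L_v\mathbf 1\{|\theta_i-\tau_v|\le\varepsilon\}\big]\,dv\le\frac{6\varepsilon}{\beta v_0}\,\mathbb E_0\sup_v\mathcal L_v.$$
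Moreover,
$$\mathbb E_0\sup_v\mathcal L_v\le1+\int_0^{v_0}\mathbb E_0|\partial_v\mathcal L_v|\,dv\le1+\int_0^{v_0}\sqrt{I(v)}\,dv\le3.\qquad∎$$

**A perturbation that moves the cutoff and is hard to detect.** For $R\ge1$, define
$$\psi_R(\theta)=\int_0^R\sin\big(z(\theta-\tau_0)\big)\,dz=\frac{1-\cos R(\theta-\tau_0)}{\theta-\tau_0},\qquad\psi=\psi_R-\int\psi_R\varphi,$$
where $\tau_0=\Phi^{-1}(1-\alpha)$. Then $\|\psi\|_\infty\le2R$. We bound the information one reading at a time, as Lee and Valiant (2021) do for a population of coins.

**Lemma 6.** *For this $\psi$ and $v\le v_0\le1/(4R)$:*

*(i) $d\tau_v/dv\gtrsim1+\log R$;*

*(ii) $I(v)\le32w$;*

*(iii) if $R=1$ and the evaluator reads at most $k$ applicants, then $I(v)\le4k$.*

*Proof.* (i) Let $\Psi(\tau)=\int_\tau^\infty\psi\varphi$. The definition of $\tau_v$ gives $\Phi(\tau_v)-\Phi(\tau_0)=v\Psi(\tau_v)$. Differentiating, $d\tau_v/dv=\Psi(\tau_v)/\nu_v(\tau_v)$.

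The function $\psi_R$ is nonnegative to the right of $\tau_0$ and nonpositive to the left. Therefore
$$\Psi(\tau_0)=(1-\alpha)\int_{\tau_0}^\infty\psi_R\varphi-\alpha\int_{-\infty}^{\tau_0}\psi_R\varphi\gtrsim\int_0^1\frac{1-\cos Ry}{y}\,dy\gtrsim1+\log R.$$
Also,
$$|\Psi(\tau_v)-\Psi(\tau_0)|\le\|\psi\|_\infty|\Phi(\tau_v)-\Phi(\tau_0)|\le\tfrac12|\Psi(\tau_v)|.$$
Hence $\Psi(\tau_v)\ge\frac23\Psi(\tau_0)$. Since $\nu_v\le1$, part (i) follows.

(ii) Rereading a cell changes nothing. Reading a new cell changes one $\mu_i$, say from $\mu$ to $\mu'$. This multiplies $\mathcal L_v$ by $(1+v\mu')/(1+v\mu)$, and adds
$$\frac{\mu'-\mu}{(1+v\mu)(1+v\mu')}$$
to $\partial_v\log\mathcal L_v$. Given the past, $\mu'$ has mean $\mu$ under $\mathbb P_0$. So under $\mathbb P_v$ the increment has conditional mean zero, and its conditional second moment is
$$\mathbb E_0\Big[\frac{(\mu'-\mu)^2}{(1+v\mu)^3(1+v\mu')}\,\Big|\,\text{past}\Big]\le16\operatorname{Var}_0(\mu'\mid\text{past}).$$
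Thus $I(v)$ is at most $16$ times the expected sum of these variances.

Under $\mathbb P_0$, the reading lowers the posterior variance of $\theta_i$ from $s=1/(1+a)$ to $s'=1/(2+a)$. The new posterior mean $m'$ has conditional variance $s-s'=ss'$, and
$$\mu'=\int_0^R\sin\big(z(m'-\tau_0)\big)\,e^{-z^2s'/2}\,dz-\int\psi_R\varphi.$$
As a function of $m'$, this has Lipschitz constant at most $\int_0^Rze^{-z^2s'/2}dz\le\min(1/s',R^2/2)$. Using the first bound, $\operatorname{Var}_0(\mu'\mid\text{past})\le s/s'\le2$. There are at most $w$ readings, which proves (ii).

(iii) For $R=1$, the second bound gives variance at most $(s-s')/4$. Over the readings of one applicant, this telescopes to at most $1/4$. ∎

**Conclusion.** Take $R=w^{1/4}$ and $v_0=1/(4\sqrt w)$. Then $I(v)\le32w\le4/v_0^2$, and we may take $\beta\gtrsim\log w$. By Lemma 5, every scheme has focus $\lesssim\sqrt w/\log w=g$. Lemma 4 gives $\bar e\gtrsim r(c,w)$. ∎

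## B Proof of Theorem 2

### B.1 Proof of Theorem 2(a)

**Upper bound.** This part holds for all $d\ge1$ and $n\ge2w$. We may assume $c\ge6$, since the error never exceeds $1$. Split the applicants into at most $6n/w$ batches of size at most $\lfloor w/2\rfloor$, and give each batch to $\lfloor c/6\rfloor$ evaluators.

Each evaluator draws one attribute uniformly. On that attribute, she compares each member of her batch with a uniform opponent. Applicant $i$ thus receives $\lfloor c/6\rfloor$ i.i.d. Bernoulli$(p_i)$ outcomes, and we rank applicants by the mean outcome. By Hoeffding's inequality, (2) and (3), the error is $\lesssim c^{-1/2}$.

**Lower bound.** Use the pools of Appendix A.2 with $v=0$ and identity scales. Given a segmented evaluator's history, every $\theta_i$ is Gaussian with variance at least $1/2$. If the cells are fixed in advance, the applicant of each reading has $\theta_i\sim\mathcal N(0,1)$. In both cases the focus is at most $2$, and Lemma 4 applies. ∎

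### B.2 Proof of Theorem 2(b)

**Lower bound.** The term $1/c$ follows from Theorem 1(b). For the other term, take $v=0$ and $f_{ej}(x)=x+o_e$ with independent offsets $o_e\sim\mathcal N(0,1)$. Consider an evaluator who has $k\ge1$ applicants.

Inequality (7) still holds, by conditioning on the offsets. Her applicants receive at most $w$ readings in total. Taking $\varepsilon=\min(1,\kappa k/(2w))$ shows that their average $e_i$ is $\gtrsim\min(1,k/w)$.

Next, reveal to the aggregator all the $\xi_{ij}$, together with $\theta_i+o_e$ for every applicant $i$ and the evaluator $e$ assigned to $i$. These determine all readings. For our evaluator's applicants, $\theta_i$ then has a Gaussian posterior with variance $1/(k+1)$. The posterior mean is centered Gaussian with variance $k/(k+1)$. With probability $\gtrsim k^{-1/2}$, it lies within $(k+1)^{-1/2}$ of $\tau_0$. In that case any decision is wrong with probability at least $\Phi(-1)$. Hence $e_i\gtrsim k^{-1/2}$.

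Use the first bound when $k\ge w^{2/3}$, and the second otherwise. Averaging over the applicants gives $\bar e\gtrsim w^{-1/3}$.

**Upper bound: the scheme.** Let $\rho=4^J$, with $J\ge0$, be the largest power of $4$ such that $128\rho^3\le w$ and $128\rho\le c$. If there is none, the claim is trivial. It suffices to achieve error $\lesssim1/\rho$.

Put $k_0=\lfloor w/(64\rho)\rfloor$, so that $k_0\ge\max(\rho^2,w/c)$. Partition the applicants at random into $\lfloor n/k_0\rfloor$ batches with sizes between $k_0$ and $2k_0$, one per evaluator.

An evaluator treats her batch $B$, of size $k$, as a pool of its own, and draws opponents only from $B$. Write $p_i^B$ for the qualities in this pool. Put $r=\lfloor\alpha k\rfloor$, take $t_\ell$ and $h_\ell$ from (1) with $m=J$, and put $m_\ell=2\lceil kh_\ell\rceil\le4kh_\ell$.

She keeps the batch in a list, best first. Let the window $W_\ell$ be the positions in $(r-m_\ell,\,r+m_\ell]$. For $\ell=J,\dots,0$, she gives $t_\ell$ new comparisons to each applicant in $W_\ell$, and re-sorts that window by their means. At the end she selects the first $r$ applicants. This costs at most $\sum_\ell16kh_\ell t_\ell\le32k\rho\le w$ readings.

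**The batch resembles the pool.** Let $G_{X,B}$ be the empirical c.d.f. of $\{p_i\}_{i\in B}$, and put
$$\eta_B=\eta+\|G_{X,B}-G_X\|_\infty+\Lambda\max_{i\in B}|p_i^B-p_i|.$$
The empirical c.d.f. of the $p_i^B$ is within $\eta_B$ of $G$. So (2) holds for $B$ with $\eta_B$ in place of $\eta$.

The maximum above is at most the average, over attributes, of the uniform distance between that attribute's empirical c.d.f.s in $B$ and in the pool. The batch can be coupled to agree with an i.i.d. sample except with probability at most $k^2/n$. For large $n$, DKW therefore gives $\mathbb E\eta_B\lesssim\eta+k^{-1/2}\lesssim1/\rho$.

**Loss in one stage.** Fix $B$. Let $S_\ell$ be the first $r$ applicants in the list that would result if stage $\ell$ sorted $W_\ell$ by the true $p_i^B$, with ties broken by index. Thus $S_J$ is the true top $r$ of the batch. The final selection differs from $S_\ell$ in at most $2m_\ell$ applicants.

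Suppose that stage $\ell\ge1$ places $a$ members of $S_\ell$ below $W_{\ell-1}$, and $a'$ nonmembers above it. Inside $W_{\ell-1}$, both $S_\ell$ and $S_{\ell-1}$ are initial segments of the true order. Hence $|S_\ell\triangle S_{\ell-1}|=a+a'+|a-a'|\le2(a+a')$.

Assume that $h_{\ell-1}\ge4\eta_B$, and condition on the earlier stages. We bound $a$; the bound on $a'$ is symmetric. We may assume $r\ge1$ and $r+m_{\ell-1}<k$, since otherwise $a=0$.

Let $p'\ge p''$ be the qualities at positions $r$ and $r+m_{\ell-1}/2$ of the truly sorted window. At least $kh_{\ell-1}$ qualities lie in $[p'',p']$, so $p'-p''\ge h_{\ell-1}/(2\Lambda)$. Put $z=(p'+p'')/2$. Call an applicant in $W_\ell$ *low* if $p_i^B\ge p'$ but the stage mean is at most $z$. Call the applicant *high* if $p_i^B\le p''$ but the stage mean exceeds $z$.

An applicant counted by $a$ is either low or has a stage mean above $z$. After sorting, the window members with means above $z$ end by position $r+m_{\ell-1}/2+\#\text{high}$. So at most $\#\text{high}$ of them lie below $W_{\ell-1}$, and $a\le\#\text{low}+\#\text{high}$. Low and high applicants have $|p_i^B-z|\ge h_{\ell-1}/(4\Lambda)$. By Hoeffding's inequality and (2),
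$$\mathbb E\,a\lesssim k\,e^{-2^\ell/(256\Lambda^2)}\big(8^{\ell/2}/\rho+\eta_B\big).\tag{8}$$

**Total error.** Let $\ell_0$ be the smallest $\ell\in\{0,\dots,J\}$ with $h_\ell\ge4\eta_B$, or $J$ if there is none. Then $m_{\ell_0}\lesssim k(1/\rho+\eta_B)$. Summing (8) over $\ell>\ell_0$ shows that the selection differs from $S_J$ in $\lesssim k(1/\rho+\eta_B)$ applicants in expectation.

In turn, $S_J$ differs from $\{i\in B:p_i^B>p^*\}$ in at most $3k\eta_B$ applicants. That set differs from $U\cap B$ only where $|p_i^B-p^*|\le\eta_B/\Lambda$, and so in at most $4k\eta_B$ applicants.

The union $V$ of all selections therefore satisfies $\mathbb E|V\triangle U|\lesssim n/\rho$. Adding or removing applicants to make its size $K$ changes at most $|V\triangle U|+3\eta n$ of them. Since $|U\triangle S^*|\le3\eta n$, the error is $\lesssim1/\rho\asymp c^{-1}+w^{-1/3}$. ∎

## C Proof of Theorem 3

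Use the pools of Appendix A.2 with identity scales, $R=1$, and $v$ uniform on $[0,v_0]$, where $v_0=1/(4\sqrt k)$.

Suppose that an evaluator reads at most $k$ applicants. Lemma 6 gives $I(v)\le4k\le4/v_0^2$ and $\beta\gtrsim1$. By Lemma 5, each of her readings concerns an applicant with $|\theta_i-\tau_v|\le\varepsilon$ with probability $\lesssim\varepsilon\sqrt k$.

Suppose instead that she reads at most $k$ attributes of each applicant. Under $\mathbb P_0$, every posterior given her history is Gaussian with variance at least $1/(1+k)$. Under $\mathbb P_v$, its density is at most three times as large, and hence $\lesssim\sqrt k$. The same bound follows.

The focus is thus $\lesssim\sqrt k$, and Lemma 4 gives error $\gtrsim c^{-1/2}k^{-1/4}$. If $c\ge g$, Theorem 1(a) gives $e_{\rm opt}\lesssim(cg)^{-1/2}$. An error of at most $C\,e_{\rm opt}$ then forces $k\gtrsim g^2/C^4=w/(C^4\log^2w)$. ∎
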